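# Ranking conditionally independent feature groups has a sharp logarithmic cost in AUC error

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Suzuki, Sugiyama, Kanamori and Sese score feature groups one at a time by squared-loss mutual information (SMI), keep the top $m$, and evaluate the selection by the area under the ROC curve (AUC). We ask how far a different score could improve this procedure. We consider a binary label, groups that are independent given the label, scores computed from the true distributions, and optimal classifiers.

**Results:** Call $2(1-\mathrm{AUC})$ the AUC error. Suppose that the best $m$ groups have error at least $\varepsilon_0$, and put $L=\log(1+2/\varepsilon_0)$ and $N=\min(m,L)$. In the worst case, the best possible score, which may depend on $m$ and $\varepsilon_0$, multiplies the optimal error by a factor of order
$$\left(\frac{L}{\sqrt{N\log(1+N)}}\right)^{1-1/m}.$$
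The upper and lower bounds match up to absolute constants for all $m$ and $\varepsilon_0$. In contrast, as $m$ grows, SMI can turn an optimal error $\varepsilon^*$ into $(\varepsilon^*)^{\theta+o(1)}$, where $\theta$ is the probability of the rarer class. This exponent is exact.

**Conclusion:** In this setting, changing the score reduces a polynomial loss to a logarithmic one, and no score can improve the order further.

## Background

Suzuki et al. [1] introduced Least-Squares Mutual Information (LSMI), an estimator of SMI, to associate groups of experimental conditions with Gene Ontology (GO) terms. For each term they rank the groups and train a classifier on the top $m$. They compare LSMI with other scores through the resulting AUC. Two errors enter this procedure: the score is estimated, and ranking by even the exact score need not select the best groups. Their convergence theorem concerns the first error. We study the second, which does not decrease with the sample size.

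It has long been known that the individually best features need not form the best subset, even when they are independent given the label [2–4]. For dependent features, every ordering of the subsets' error probabilities that is consistent with inclusion can occur [5]. For conditionally independent features, the classical Bhattacharyya bounds [6] guarantee an error of the order of the square root of the optimum.

Selection by individual scores has also been studied for team formation. Kleinberg and Raghu [7] and Sekar, Vojnovic and Yun [8] obtain a constant fraction of the optimal value for classes of submodular objectives. A constant fraction of the value gives no relative bound on the error when the AUC is close to one.

We determine the order of the smallest relative AUC error that any score can guarantee under conditional independence. To our knowledge, neither the lower bound nor a matching score was known. We also find the exact error exponent of SMI, and show that the square root cannot be removed if AUC is replaced by classification accuracy.

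## Results

### Approach – the cost of ranking

Let $y\in\{0,1\}$, with the classes named so that $0<\theta=\Pr(y=1)\le1/2$. A *group* is a random variable $x$ of any dimension, specified by its class-conditional densities $p_1,p_0$. Its marginal density, density ratio and SMI are
$$p_{\rm x}=\theta p_1+(1-\theta)p_0,\qquad w(x,y)=\frac{p_y(x)}{p_{\rm x}(x)},\qquad I_s=\sum_y\Pr(y)\int (w(x,y)-1)^2p_{\rm x}.$$

A *pool* is a finite list of at least $m$ groups that are independent given $y$. Copies of a group are always conditionally independent copies. For a set $S$ of groups, $\mathrm{AUC}(S)$ is the largest AUC of a classifier using $S$, with ties counted as one half. It is attained by the likelihood ratio. Write
$$\varepsilon(S)=2(1-\mathrm{AUC}(S)),\qquad \varepsilon^*=\varepsilon(S^*)=\min_{|S|=m}\varepsilon(S).$$

A *score* is any function assigning a number in $[-\infty,\infty]$ to a pair $(p_1,p_0)$. It selects the set $\hat S$ of the $m$ highest-scoring groups, with ties going to earlier groups in the list. For $0<\varepsilon_0\le1$, the cost of ranking is
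$$\Lambda(m,\varepsilon_0)=\inf_{\text{scores}}\ \sup_{\text{pools with }\varepsilon^*\ge\varepsilon_0}\frac{\varepsilon(\hat S)}{\varepsilon^*}.$$
The score may depend on $m$, $\varepsilon_0$ and $\theta$. Throughout, $\lesssim$, $\gtrsim$ and $\asymp$ hide only absolute constants, and
$$L=\log(1+2/\varepsilon_0),\quad N=\min(m,L),\quad \lambda=\log(1+N),\quad V=\frac{L}{\sqrt{N\lambda}}\ge1 .$$

### The best possible score

**Theorem 1** *For all $m\ge1$ and $0<\varepsilon_0\le1$,*
$$\Lambda(m,\varepsilon_0)\asymp V^{1-1/m}.$$
*The lower bound needs only pools of at most $3m$ groups. The upper bound is attained by the explicit score (5).*

For fixed $m$, the cost has order $L^{1-1/m}$. In particular, the two best groups can be worse than the best two by a factor of order $\sqrt L$, however "best" is scored. For $m\ge L$, the cost has order $\sqrt{L/\log(1+L)}$.

### Ranking by squared-loss mutual information

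**Theorem 2** *For every $m$ and every pool with $\varepsilon^*>0$, ranking by SMI gives*
$$\varepsilon(\hat S)\le\bigl(\varepsilon^*\log(1+2/\varepsilon^*)\bigr)^{\theta}.$$
*Conversely, for every $\theta$, every $\varepsilon_0\in(0,1)$ and all sufficiently large $m$, there is a pool of $2m$ binary features with $0<\varepsilon^*\le\varepsilon_0$ on which ranking by SMI gives*
$$\varepsilon(\hat S)\gtrsim \varepsilon_0^{\theta}/\sqrt L .$$

The GO terms in [1] contain between 800 and 2,000 of about 6,100 genes, so $\theta$ lies roughly between 0.13 and 0.33. At such values the loss is visible in small pools.

Let $M_y(\delta)$ be a binary *marker* that equals 1 with probability $\delta$ in class $y$ and is always 0 in the other class. Any set of markers has $\varepsilon=\prod_j(1-\delta_j)$, and
$$I_s(M_0(\delta))=\frac{\theta\delta}{1-(1-\theta)\delta},\qquad I_s(M_1(\delta))=\frac{(1-\theta)\delta}{1-\theta\delta}.$$
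Take $\theta=0.15$, $m=10$, and ten copies each of $M_0(0.2)$ and $M_1(0.043)$. Their SMI values are 0.0361 and 0.0368. SMI therefore selects the second ten, whose AUC is 0.678. The first ten have AUC 0.946.

### Simpler scores

The optimal score uses $\varepsilon_0$. Two simpler scores do not, and both are functionals of the ratio that LSMI estimates and of $p_{\rm x}$. Let $\mu$ be the standard Cauchy distribution and put
$$a(t)=\left|\int w(x,1)^{(1+it)/2}\,w(x,0)^{(1-it)/2}\,p_{\rm x}(x)\,dx\right|^2 .$$
The *Bhattacharyya score* is $b=-\log a(0)$. The *replication score* is the AUC of $m$ copies of the group, which equals $1-\frac12\int a^m\,d\mu$. The idea of scoring by replication is due to [7,8].

**Theorem 3** *Consider pools with $\varepsilon^*>0$.*

*(i) The Bhattacharyya score gives $\varepsilon(\hat S)\le\varepsilon^*\log(1+2/\varepsilon^*)$.*

*(ii) Let a score $s$ be independent of $m$ and $\varepsilon_0$. Suppose that $s(X)\ge s(X')$ for two groups with $b_X<b_{X'}<\infty$. Then there are $\alpha<1$ and pools with $m\to\infty$ and $\varepsilon^*\to0$ on which $\varepsilon(\hat S)\ge(\varepsilon^*)^\alpha$.*

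*(iii) The replication score gives both*
$$\varepsilon(\hat S)\le\varepsilon^*\bigl(\log(1+2/\varepsilon^*)\bigr)^{1-1/m}\quad\text{and}\quad \mathrm{AUC}(\hat S)-\tfrac12\ge\tfrac14\bigl(\mathrm{AUC}(S^*)-\tfrac12\bigr).$$

Thus a single ranking that serves all $m$ without polynomial loss must respect the Bhattacharyya order. Replication has the optimal order for each fixed $m$, and it retains a guarantee when the best AUC is close to $1/2$.

### Classification error

The logarithmic cost depends on using AUC as the criterion. Let $r(S)=\int\min(p_1,p_0)$, computed from the joint densities of $S$. This is twice the optimal balanced classification error. Put $r^*=\min_{|S|=m}r(S)$.

**Proposition 4** *For every score, every even $m$ and every $r_0\in(0,1)$, some pool has $r^*=r_0$ and $r(\hat S)=\sqrt{r_0}$.*

This matches the guarantee $r(\hat S)\le\sqrt{2r^*}$ for the Bhattacharyya score, which follows from the classical bounds $e^{-b}/2\le r\le e^{-b/2}$ [6].

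## Discussion

Table 1 compares the scores.

**Table 1: Worst-case AUC error for conditionally independent groups with $\varepsilon^*\ge\varepsilon_0$.**

| Score | Also uses | Error of the selected groups |
|---|---|---|
| SMI | $\theta$ | $(\varepsilon^*)^{\theta+o(1)}$, over all $m$ |
| Bhattacharyya | nothing | at most $\varepsilon^*L$ |
| Replication | $m$ | at most $\varepsilon^*L^{1-1/m}$ |
| Score (5) | $m,\varepsilon_0$ | $\lesssim\varepsilon^*V^{1-1/m}$, optimal order |

The proofs use a factorization of the AUC error. One factor is the squared Bhattacharyya coefficient, which multiplies over groups. The other measures the concentration of the log-likelihood ratio. A group that spreads out this ratio is valuable alone, but the benefit disappears beside a group that has already spread it out. A score must fix its reward for spread without seeing the other groups. Theorem 1 identifies the best compromise.

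The lower bounds remain valid for any larger class of pools, including pools with dependence. The examples also satisfy the bounded-ratio assumption of [1], since $w\le1/\theta$. The upper bounds require conditional independence, which expression data need not satisfy. We do not analyze the estimation of the new scores from finite samples. Our worst-case results do not contradict the empirical comparison in [1].

## Conclusion

For a binary label and conditionally independent groups, we determined the cost in AUC error of selecting groups by individual scores, uniformly in the number selected and the accuracy level. The unavoidable factor is at most logarithmic. SMI can lose a power, and its exponent is the probability of the rarer class.

## Methods

### Classical concentration inequalities

For a real random variable $\zeta$, let $Q(\zeta;H)=\sup_z\Pr(z\le\zeta\le z+H)$. We use two inequalities of Esseen [9] and one of Kesten [10]. For $H>0$,
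$$Q(\zeta;H)\lesssim H\int_{|t|\le1/H}|\mathbb Ee^{it\zeta}|\,dt. \tag{1}$$
For independent $\zeta_j$ with independent copies $\zeta_j'$,
$$Q\Bigl(\sum_j\zeta_j;1\Bigr)\lesssim\Bigl(\sum_j\mathbb E\min\{(\zeta_j-\zeta_j')^2,1\}\Bigr)^{-1/2}. \tag{2}$$
For independent and identically distributed $\zeta_1,\dots,\zeta_k$,
$$Q\Bigl(\sum_j\zeta_j;1\Bigr)\lesssim\frac{Q(\zeta_1;1)}{\sqrt{k(1-Q(\zeta_1;1))}}. \tag{3}$$

### Factorization of the AUC error

Consider a group, or a set of groups, with $\rho=\int\sqrt{p_1p_0}>0$. Let $\ell=\frac12\log(p_1/p_0)$, evaluated at a point drawn from the density $\sqrt{p_1p_0}/\rho$. With an independent copy $\ell'$, put
$$b=-2\log\rho,\quad \xi=\ell-\ell',\quad \sigma^2=\mathbb E\xi^2,\quad f(t)=\mathbb Ee^{it\xi}\in[0,1],$$
$$F(z)=\mathbb Ee^{-|z+\xi|},\qquad \kappa=F(0).$$
Then $a=e^{-b}f$. Subscripts indicate the group or set. By conditional independence, $\ell_S$ and $\xi_S$ are sums of independent terms, $b$ and $\sigma^2$ are additive, and $f$ is multiplicative.

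The integral representation in part (a) below goes back to Barrett, Abbey and Clarkson [11]. Bounds on AUC in terms of $\rho$ are studied in [12,13]. We prove the forms that we need.

**Lemma 1** *Let $S,S'$ be disjoint sets of groups.*

*(a) $\varepsilon=e^{-b}\kappa$, $\kappa=\int f\,d\mu$, and $F\le\kappa$.*

*(b) $\kappa_S\kappa_{S'}\le\kappa_{S\cup S'}\le\kappa_S$.*

*(c) $\mathbb Ee^{\pm\xi}\le e^b$, $\kappa\ge e^{-b}/2$, and $\sigma^2\lesssim b+b^2$.*

*(d) $1/\kappa\le\log(1+2/\varepsilon)$.*

*(e) $e^{-1/2}Q(\xi;1)\le\kappa\le4Q(\xi;1)$.*

*(f) If $H\ge\max(1,\sigma_{S'})$, then $\kappa_{S\cup S'}\gtrsim Q(\xi_S;H)/H$. In particular, $\kappa\gtrsim1/(1+\sigma)$.*

*Proof.* (a) Ordering each pair of points by the likelihood ratio gives
$$\varepsilon=\iint\min\{p_1(x)p_0(x'),\,p_0(x)p_1(x')\}=\rho^2\,\mathbb Ee^{-|\ell-\ell'|}.$$
Since $e^{-|z|}=\int e^{itz}d\mu(t)$, we have $F(z)=\int\cos(tz)f(t)\,d\mu(t)\le F(0)$.

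(b) Use the triangle inequality for the first bound and $f_{S'}\le1$ for the second.

(c) We have $\mathbb Ee^{\pm\ell}\le1/\rho$, which gives the first claim. Jensen's inequality gives $\kappa\ge1/\mathbb Ee^{|\xi|}\ge e^{-b}/2$. Convexity of $z\mapsto\cosh\sqrt z$ gives $\cosh\sigma\le e^b$. Hence $\sigma^2\le2(e^b-1)$ and $\sigma\le b+\log2$, and the last claim follows.

(d) Let $u$ be the randomized p-value of the likelihood ratio test of $p_0$. It is uniform on $[0,1]$ under $p_0$ and has mean $1-\mathrm{AUC}=\varepsilon/2$ under $p_1$. By Cauchy–Schwarz,
$$\rho^2\le\mathbb E_{p_1}[u+\varepsilon/2]\;\mathbb E_{p_0}[(u+\varepsilon/2)^{-1}]=\varepsilon\log(1+2/\varepsilon).$$

(e) We have $e^{-1/2}\Pr(|z+\xi|\le\frac12)\le F(z)\le\kappa$. Summing over unit intervals gives $\kappa\le2Q(\xi;1)\sum_{n\ge0}e^{-n}$.

(f) For $|t|\le1/H$, we have $f_{S'}(t)\ge1-\sigma_{S'}^2t^2/2\ge1/2$, and the density of $\mu$ is at least $1/(2\pi)$. Apply (1) to $\xi_S$. For the last claim, take $S$ empty. ∎

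### Lower bound in Theorem 1

Since $\Lambda\ge1$, we may assume that $m\ge2$ and that $L$ exceeds a large absolute constant.

**Building groups.** Let $\nu$ be a symmetric law with bounded support, and let $b\ge2\log\int e^z d\nu$. Give class 1 the measure $e^{-b/2+z}\nu(dz)$ and class 0 the measure $e^{-b/2-z}\nu(dz)$. Put the remaining mass of each class on an extra point of its own. The resulting group has the prescribed $b$, and its $\ell$ has law $\nu$.

Set $u=L/(10\sqrt{mN})$ and $\beta=L/(4m)$. We use four groups.

| Group | Law of $\ell$ | $b$ |
|---|---|---|
| $Z$ | point mass at 0 | $\beta$ |
| $T$ | uniform on $\{-u,u\}$ | $\beta-\frac1m\log(1/\kappa_*)$ |
| $U$ | uniform on $[-u,u]$ | $\beta-\frac1m\log V$ |
| $W$ | uniform on $[-L/10,L/10]$ | $L/2$ |

Here $\kappa_*$ is the value of $\kappa$ for $m$ copies of $T$, which depends only on $u$ and $m$.

If $m\le L$, then $\kappa_*\ge\Pr(\xi=0)=\binom{2m}{m}4^{-m}\gtrsim m^{-1/2}$. If $m>L$, the $m$ copies have $\sigma^2=L/50$, so Lemma 1(f) gives $\kappa_*\gtrsim L^{-1/2}$. In both cases,
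$$\log(1/\kappa_*)\lesssim\lambda. \tag{4}$$
For $T$ and $U$, we have $2\log\mathbb Ee^\ell\le2\log\cosh u\le\min(2u,u^2)\le L/(5m)$, whereas $b\ge(L/4-O(\log L))/m$. For $W$, we have $2\log\mathbb Ee^\ell\le L/5$. Thus all four groups exist for large $L$.

Any $m$ such groups that include at most one $W$ have $b\le3L/4$ and $\sigma\lesssim L$. They therefore have $\kappa\gtrsim1/L$ and $\varepsilon\gtrsim e^{-3L/4}/L$. Since $\varepsilon_0=2/(e^L-1)$, both pools below satisfy $\varepsilon^*\ge\varepsilon_0$ for large $L$. We also use the fact that $\kappa\le2d$ whenever $\ell$ has a density bounded by $d$.

Fix a score $s$.

**Case 1: $s(U)\ge s(Z)$.** List one $W$, then $m$ copies of $U$, then $m$ copies of $Z$. No $Z$ is selected. Whether or not $W$ is selected, $b_{\hat S}\le L/2+(m-1)b_U$. Hence
$$\varepsilon(\hat S)\gtrsim e^{-L/2-(m-1)\beta}\,V^{1-1/m}/L .$$
The set consisting of $W$ and $m-1$ copies of $Z$ has error at most $10e^{-L/2-(m-1)\beta}/L$. Thus $\varepsilon(\hat S)/\varepsilon^*\gtrsim V^{1-1/m}$.

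**Case 2: $s(U)<s(Z)$.** List $m$ copies of $Z$, then $m$ of $T$, then $m$ of $U$. The selection consists entirely of copies of $Z$ or entirely of copies of $T$. In either case, $\varepsilon(\hat S)=e^{-m\beta}$.

Put $k=\lceil m/(2\lambda)\rceil-1$, so that $0\le k\le m-1$. Consider one $U$, $k$ copies of $T$ and $m-1-k$ copies of $Z$. By (4), this set has $b\ge m\beta-\frac1m\log V-O(1)$.

The sum of the $k$ two-point variables has atoms spaced $2u$ apart, each of mass at most $(k+1)^{-1/2}$. Adding the uniform variable gives a density bounded by $1/(2u\sqrt{k+1})$. Consequently,
$$\kappa\le\frac1{u\sqrt{k+1}}\le\frac{10\sqrt2}{V}.$$
Again $\varepsilon(\hat S)/\varepsilon^*\gtrsim V^{1-1/m}$. ∎

### Exchanging groups within a set

For the upper bound we must compare two sets that share an arbitrary common part. For a set $A$ of $k\ge1$ groups, define
$$\bar\kappa=\Bigl(\prod_{j\in A}\kappa_j\Bigr)^{1/k},\qquad g=\kappa_A/\bar\kappa\le1,\qquad D=\sum_{j\in A}\mathbb E\min(\xi_j^2,1)\le k .$$

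**Lemma 2** *$g\lesssim D^{-1/4}$.*

*Proof.* Let $J=\{j\in A:\kappa_j\le1/4\}$. For $j\in J$, Lemma 1(e) gives $Q(\xi_j;1)<1/2$. Then (3) and Lemma 1(e) give $\int f_j^k\,d\mu\lesssim\kappa_j/\sqrt k$. For every other $j$, we have $\int f_j^k\,d\mu\le\kappa_j$.

If $|J|\ge k/2$, Hölder's inequality yields $g\lesssim k^{-1/4}\le D^{-1/4}$.

If $|J|<k/2$, then $\bar\kappa\ge\frac14(\min_j\kappa_j)^{1/2}\ge\frac14\kappa_A^{1/2}$, so $g\le4\kappa_A^{1/2}$. By (2), $\kappa_A\le4Q(\xi_A;1)\le4Q(\ell_A;1)\lesssim D^{-1/2}$. ∎

**Lemma 3** *Let $S_0,A,B$ be disjoint, and let $H\ge\max(1,\sigma_A,\sigma_B,\max_{j\in A}b_j)$. Then*
$$\frac{\kappa_{S_0\cup A}}{\kappa_{S_0\cup B}}\lesssim H\bar\kappa\sqrt g .$$

*Proof.* Choose $j\in A$ with the smallest $\kappa_j$, so that $\kappa_j\le\bar\kappa$. By Lemma 1(c),
$$F_j(z)\le e^{b_j-|z|}\le2\kappa_je^{2H-|z|}.$$
Use this bound for $|z|>4H$, and $F_j\le\kappa_j$ otherwise, to obtain $F_j(z)\lesssim\kappa_jH^2/z^2$.

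Write $\xi_A=\xi_j+\zeta$, where $\mathbb E\zeta^2\le H^2$. Chebyshev's inequality gives
$$F_A(z)=\mathbb EF_j(z+\zeta)\le\kappa_j\Pr(|\zeta|>|z|/2)+\sup_{|z'|\ge|z|/2}F_j(z')\lesssim\bar\kappa H^2/z^2 .$$
Also $F_A\le\kappa_A=\bar\kappa g$. Dividing the line into intervals of length $H$, we get
$$\kappa_{S_0\cup A}=\mathbb EF_A(\xi_{S_0})\lesssim Q(\xi_{S_0};H)\,\bar\kappa\Bigl(g+\sum_{n\ge1}\min(g,n^{-2})\Bigr)\lesssim Q(\xi_{S_0};H)\,\bar\kappa\sqrt g .$$
Lemma 1(f) bounds the denominator. ∎

### Upper bound in Theorem 1

We use the score
$$s=b+\frac1m\log\frac1\kappa+\frac v{64},\qquad v=\min\Bigl(\frac{\sigma^2}{V^2},\frac\lambda m\Bigr), \tag{5}$$
with $s=\infty$ if $\rho=0$. For $m=1$, it differs from $\log(1/\varepsilon)$ by less than 1, which proves the bound. Assume from now on that $m\ge2$.

Take a pool with $\varepsilon^*\ge\varepsilon_0$. Put $S_0=\hat S\cap S^*$, $A=\hat S\setminus S^*$ and $B=S^*\setminus\hat S$. We may assume $k=|A|=|B|\ge1$. The quantities $\bar\kappa,g,D$ refer to $A$, and $v_A,v_B$ denote sums of $v$ over $A$ and $B$.

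**Step 1: bounds on the exchanged groups.** Every set of at most $m$ groups has $\varepsilon\ge\varepsilon_0$. By Lemma 1(a,d), it has $b\le L$ and $\kappa\ge1/L$. With $L'=\log(1+L)$, it follows that $0\le s_j-b_j\le2L'/m$. The threshold $\tau=\min_{j\in\hat S}s_j$ is therefore at most $3L/m$, and
$$b_j\le\tau\le3L/m\qquad(j\in B). \tag{6}$$

Since $\varepsilon(\hat S)\ge\varepsilon^*$, we have $b_A\le b_B+\log L\le k\tau+L'$. Hence $\sum_{j\in A}(s_j-\tau)\le3L'$. Every term of this sum is nonnegative, so
$$b_j\le3L/m+3L'\le R:=8L\lambda/N\qquad(j\in A). \tag{7}$$
Here we used $\lambda\ge\log2$ and $L'/L\le\lambda/N$. Note also that
$$R\ge8L',\qquad R/V=8\lambda^{3/2}N^{-1/2}\lesssim N^{-1/4}. \tag{8}$$

**Step 2: the omitted groups.** By (6) and Lemma 1(c), each $j\in B$ has $\sigma_j^2\lesssim L/m+L^2/m^2\le2V^2\lambda/m$. Thus $v_B\gtrsim\sigma_B^2/V^2$, and
$$(1+\sigma_B/V)\,e^{-v_B/64}\lesssim1. \tag{9}$$

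**Step 3: the selected groups.** We claim that
$$(1+\sigma_A/V)\,e^{v_A/64}\,g^{1/4}\lesssim1. \tag{10}$$
For $j\in A$, Lemma 1(c) and (7) give $\mathbb E(\cosh\xi_j-1)\le b_je^R$. Since $(\cosh z-1)/z^2$ increases on $z>0$,
$$\sum_{j\in A}\mathbb E\bigl[\xi_j^2\,1_{|\xi_j|>2R}\bigr]\le\frac{4R^2e^R\,b_A}{\cosh(2R)-1}\lesssim LR^2e^{-R}\lesssim1,$$
where the last step uses $R\ge8L'$. Therefore $\sigma_A^2\le4R^2D+C_0$ for an absolute constant $C_0\ge1$.

If $\sigma_A^2\le2C_0V^2$, then $v_A\le2C_0$, and (10) holds.

Otherwise $D\gtrsim V^2/R^2\gtrsim N^{1/2}$ by (8), so Lemma 2 gives $g\lesssim N^{-1/8}$. We also have $v_A\le\lambda$ and $\sigma_A^2\lesssim b_A(1+R)\lesssim LR=8V^2\lambda^2$. The left side of (10) is then at most a constant times $\lambda(1+N)^{1/64}N^{-1/32}$, which is bounded.

**Step 4: comparison of the errors.** The total score of $A$ is at least that of $B$, and $\prod_{j\in B}\kappa_j\le\kappa_B$. Writing $q=\kappa_{S_0\cup A}/\kappa_{S_0\cup B}$, we obtain
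$$\frac{\varepsilon(\hat S)}{\varepsilon^*}=e^{b_B-b_A}q\le\Gamma\,e^{(v_A-v_B)/64},\qquad \Gamma=q\,\kappa_B^{1/m}\,\bar\kappa^{-k/m}.$$
Put $H=V+R+\sigma_A+\sigma_B$.

Suppose first that $k\le m-1$. Lemma 1(b) gives $\kappa_B\le1/q$. By Lemma 3,
$$\Gamma\le q^{1-1/m}\bar\kappa^{-k/m}\lesssim(H\sqrt g)^{1-1/m}\,\bar\kappa^{(m-1-k)/m}\le H^{1-1/m}g^{1/4}.$$
If $k=m$, then $S_0$ is empty, and Lemma 1(f) gives the same bound:
$$\Gamma=g\,\kappa_B^{-(1-1/m)}\lesssim H^{1-1/m}g^{1/4}.$$
Finally, (8) gives $H^{1-1/m}\lesssim V^{1-1/m}(1+\sigma_A/V)(1+\sigma_B/V)$. Together with (9) and (10), this proves $\varepsilon(\hat S)/\varepsilon^*\lesssim V^{1-1/m}$. ∎

### Proof of Theorem 2

The identity $\theta p_1^2+(1-\theta)p_0^2+p_1p_0=(p_1+p_0)p_{\rm x}$ gives
$$I_s=1-h,\qquad h=\int\frac{p_1p_0}{p_{\rm x}}.$$
Cauchy–Schwarz gives $\rho^2\le h$. Since $p_{\rm x}\ge p_1^\theta p_0^{1-\theta}$, Hölder's inequality gives
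$$h\le\int(\sqrt{p_1p_0})^{2\theta}p_1^{1-2\theta}\le\rho^{2\theta}.$$
SMI selects the groups with the smallest $h$, so
$$\varepsilon(\hat S)\le\prod_{\hat S}\rho_j^2\le\prod_{\hat S}h_j\le\prod_{S^*}h_j\le\rho_{S^*}^{2\theta}.$$
Lemma 1(d) completes the upper bound.

For the converse, choose $\delta$ with $(1-\delta)^m=\varepsilon_0$. The marker $M_0(\delta)$ has $h=h_0:=(1-\delta)/(1-(1-\theta)\delta)$, and $h_0^m\to\varepsilon_0^\theta$ as $m\to\infty$.

Choose $\eta\in(0,\theta)$ with $\eta(1-\eta)=\theta(1-\theta)h_0$. Define a second binary feature $X$ by
$$\Pr(X=1)=\frac{\theta-\eta}{1-2\eta},\qquad \Pr(y\ne X\mid X)=\eta.$$
This joint law has $\Pr(y=1)=\theta$. Its ratio $p_1p_0/p_{\rm x}^2$ is identically $h_0$, so $h=\rho^2=h_0$.

List $m$ copies of $X$ and then $m$ copies of $M_0(\delta)$. The markers show that $\varepsilon^*\le\varepsilon_0$, and $\varepsilon^*>0$ because every $\rho_j>0$. SMI selects the copies of $X$. (An arbitrarily small decrease in $\eta$ would make this preference strict.) For large $m$, these copies have $\sigma^2\lesssim L$ by Lemma 1(c). Lemma 1(f) then gives $\varepsilon(\hat S)\gtrsim h_0^m/\sqrt L\gtrsim\varepsilon_0^\theta/\sqrt L$. ∎

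For binary features, SMI equals the squared Pearson correlation with $y$. The same example therefore applies to ranking by absolute correlation.

### Proof of Theorem 3

(i) We have $\varepsilon(\hat S)\le e^{-b_{\hat S}}\le e^{-b_{S^*}}$. Apply Lemma 1(d).

(ii) List $m$ copies of $X$ and then $m$ copies of $X'$. Lemma 1(f) gives $\varepsilon(\hat S)\gtrsim e^{-mb_X}/(1+\sigma_X\sqrt m)$, whereas $\varepsilon^*\le e^{-mb_{X'}}$. Take $b_X/b_{X'}<\alpha<1$ and $m$ large.

(iii) Replication selects the groups with the smallest norms $\|a_j\|_m$ in $L^m(\mu)$. Hölder's inequality, the bound $a_j\le\rho_j^2$ and Lemma 1(b) give
$$\varepsilon(\hat S)\le\prod_{\hat S}\|a_j\|_m\le\prod_{S^*}\|a_j\|_m\le\prod_{S^*}\rho_j^2\kappa_j^{1/m}\le\varepsilon^*\kappa_{S^*}^{-(1-1/m)}.$$
Lemma 1(d) proves the first inequality.

For the second, put $G=1-\varepsilon$, $B=S^*\setminus\hat S$ and $\gamma=\min_{j\in\hat S}(1-\int a_j^m\,d\mu)$. Hölder's inequality gives $G(\hat S)\ge\gamma$, so we may assume $\gamma<1/4$. Since $\varepsilon^*\ge\varepsilon(\hat S\cup B)\ge\varepsilon(\hat S)\varepsilon(B)$,
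$$G(S^*)\le G(\hat S)+(1-\gamma)G(B).$$
It suffices to prove $(1-\gamma)G(B)\le3\gamma$. For $j\in B$, the function $\psi_j=1-a_j^m$ satisfies $\int\psi_j\,d\mu\le\gamma$. This settles the case $\gamma=0$, so let $\gamma>0$.

We have $1-\cos z\le\min(2,\frac34|z|)$. Indeed, Euler's product gives $\sin u\le ue^{-u^2/6}$ on $[0,\pi]$, and $ue^{-u^2/3}\le\sqrt{3/(2e)}<3/4$. It follows that
$$1-\cos(t\xi)\le\bigl(2+\tfrac34|t|\bigr)\frac{|\xi|}{1+|\xi|}\le\bigl(2+\tfrac34|t|\bigr)(1-e^{-|\xi|}).$$
For any set of groups, $1-a(t)=1-\rho^2+\rho^2\,\mathbb E(1-\cos t\xi)$ and $G=1-\rho^2+\rho^2\,\mathbb E(1-e^{-|\xi|})$. Applying these identities to $m$ copies of group $j$ gives $\psi_j(t)\le(2+\frac34|t|)\gamma$.

Thus $\psi_j\le3/4$ on $|t|\le t_0:=1/\gamma-8/3$. On this interval,
$$1-\prod_Ba_j\le-\frac1m\sum_B\log(1-\psi_j)\le\frac2m\sum_B\psi_j .$$
Since $\mu(|t|>t_0)\le2/(3t_0)$, integration yields
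$$(1-\gamma)G(B)\le\gamma(1-\gamma)\Bigl(2+\frac{2}{3-8\gamma}\Bigr).$$
The factor multiplying $\gamma$ is convex on $[0,1/4]$, with endpoint values $8/3$ and $3$. It is therefore at most 3. ∎

### Proof of Proposition 4

Choose $\delta$ with $(1-\delta)^m=r_0$. For $i$ copies of $M_0(\delta)$ and $j$ copies of $M_1(\delta)$, the only outcome possible in both classes is the zero vector. Hence $r=(1-\delta)^{\max(i,j)}$.

List $m/2$ copies of whichever marker has the higher score, taking either in a tie, followed by $m$ copies of the other. The score selects $m/2$ of each, so $r(\hat S)=\sqrt{r_0}$. The last $m$ groups attain $r^*=r_0$. ∎

## References

1. Suzuki T, Sugiyama M, Kanamori T, Sese J: **Mutual information estimation reveals global associations between stimuli and biological processes.** *BMC Bioinformatics* 2009, 10(Suppl 1):S52.
2. Elashoff JD, Elashoff RM, Goldman GE: **On the choice of variables in classification problems with dichotomous variables.** *Biometrika* 1967, 54:668–670.
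3. Toussaint GT: **Note on optimal selection of independent binary-valued features for pattern recognition.** *IEEE Trans Inf Theory* 1971, 17:618.
4. Cover TM: **The best two independent measurements are not the two best.** *IEEE Trans Syst Man Cybern* 1974, 4:116–117.
5. Cover TM, Van Campenhout JM: **On the possible orderings in the measurement selection problem.** *IEEE Trans Syst Man Cybern* 1977, 7:657–661.
6. Kailath T: **The divergence and Bhattacharyya distance measures in signal selection.** *IEEE Trans Commun Technol* 1967, 15:52–60.
7. Kleinberg J, Raghu M: **Team performance with test scores.** arXiv:1506.00147.
8. Sekar S, Vojnovic M, Yun SY: **A test score based approach to stochastic submodular optimization.** arXiv:1605.07172.
9. Esseen CG: **On the concentration function of a sum of independent random variables.** *Z Wahrscheinlichkeitstheorie verw Geb* 1968, 9:290–308.
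10. Kesten H: **A sharper form of the Doeblin–Lévy–Kolmogorov–Rogozin inequality for concentration functions.** *Math Scand* 1969, 25:133–144.
11. Barrett HH, Abbey CK, Clarkson E: **Objective assessment of image quality. III. ROC metrics, ideal observers, and likelihood-generating functions.** *J Opt Soc Am A* 1998, 15:1520–1535.
12. Shapiro JH: **Bounds on the area under the ROC curve.** *J Opt Soc Am A* 1999, 16:53–57.
13. Clarkson E: **Bounds on the area under the receiver operating characteristic curve for the ideal observer.** *J Opt Soc Am A* 2002, 19:1963–1968.
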